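# FINDING MINIMUM SPANNING TREES WITH FIXED NUMBERS OF LINKS AT AN ARBITRARY SET OF NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study minimum spanning trees in which $k$ given nodes, possibly adjacent, must have prescribed numbers of incident edges. Let $\rho\le k-1$ be the largest number of edges in a forest on these nodes. We show that every feasible tree that is not optimal can be improved by exchanging at most $k(\rho+1)+1\le k^2+1$ edges, with at most $\rho+1$ deleted at any constrained node. If one requirement changes by one and the problem stays feasible, an exchange of at most $k(\rho+1)$ edges carries any optimal tree to a new optimum. The bound at each node is exact, and both totals are exact to within $\rho(\rho+1)/2$. We also give a deterministic algorithm that, for fixed $k$, needs only linear time beyond one minimum spanning forest computation.

## 1. Introduction

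The minimum spanning tree problem owes its simplicity to an exchange property: a tree that no single swap of edges improves is optimal. Glover and Klingman [9] showed that much of this survives when the order (degree) of one node is prescribed. By their primal theorem, exchanges of at most two edges decide optimality. By their dual theorem, one swap turns an optimal tree for one order into an optimal tree for the next. Gabow and Tarjan [8] later solved this problem in linear time beyond one minimum spanning tree computation.

A communication network may have several installations with prescribed numbers of links, and a relaxation of the traveling salesman problem tightens as more orders are enforced. Brezovec, Cornuéjols and Glover [3] and Frederickson and Srinivas [7] treated several constrained nodes, provided that no two are adjacent. That proviso makes the problem a matroid intersection problem. Without it, the problem contains the shortest Hamiltonian path problem. Work on the general case has mostly allowed the orders to be violated slightly [14] or restricted the structure of the whole graph [2].

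The closest exchange bounds that allow adjacent nodes come from general side constraints on matroids. Eisenbrand, Rohwedder and Węgrzycki [4] prove a sensitivity theorem which, for $k$ order constraints, gives $(2k)^{12k}$ changed edges per unit change in the requirements. It concerns feasibility and does not control weights. Liu, Oki and Xu [12] do control weights, but their bound is the number of forbidden label sums, which is exponential in $k$ under the direct encoding of $k$ orders.

Our subject is the following problem, for an arbitrary set $S=\{1,\dots,k\}$ of nodes and arbitrary real weights.

> $P(b)$: *Find a minimum weight spanning tree in which each node $s\in S$ has order $b_s$.*

Call an edge *inner* if both its ends are in $S$. Let $\rho\le k-1$ be the largest number of edges in a forest of inner edges.

Our primal theorem states that exchanges of at most $k(\rho+1)+1$ edges decide optimality. Our dual theorem states that at most $k(\rho+D)$ edges need be exchanged when the requirements move to a feasible vector at distance $D\ge1$, in the sense defined below. For $k=1$ and $D=1$ these are the numbers two and one of [9]. For $\rho=0$ they can also be obtained from matroid intersection. For adjacent nodes we know of no earlier bound polynomial in $k$.

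Examples show that the primal bound is asymptotically exact when $\rho=o(k)$ and is always within a factor of two of the truth. In terms of $k$ alone, the worst case lies between $\frac34k^2-O(k^{3/2})$ and $k^2+1$. Adjacency thus raises the necessary size of an exchange from linear to quadratic.

Section 3 gives a pricing procedure that solves $P(b)$, on a graph with $n$ nodes and $m$ edges, with one minimum spanning forest computation and $O(m+k^6n)+2^{O(\rho)}k^{O(1)}$ further operations. The last section carries the exchange theorems over to one-trees and to matroids representable in characteristic two.

## 2. Notation and Results

The graph $G$ is connected and loopless, and may have parallel edges. Trees are identified with their edge sets, $w$ denotes weight, and $\triangle$ denotes symmetric difference. An edge with no end in $S$ is *free*. The distance between two vectors of orders on $S$ is
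$$D(b,b')=\max\Big\{\sum_{s}(b'_s-b_s)^+,\ \sum_s(b_s-b'_s)^+\Big\}.$$

An edge set $X$ is an *exchange* relative to a spanning tree $T$ if $T\triangle X$ is a spanning tree. It *deletes* the edges of $X\cap T$ and adds equally many. It is *neutral* if it changes no order on $S$, and *improving* if it lowers the weight.

Given spanning trees $T$ and $T'$, a set $X\subseteq T\triangle T'$ is *two-sided* if it is an exchange relative to both. Such a set is neutral for $T$ exactly when it is neutral for $T'$, and
$$w(T\triangle X)+w(T'\triangle X)=w(T)+w(T').\tag{1}$$

Our first lemma says that two-sided exchanges can be made to satisfy many side conditions. Its proof is the Chevalley–Warning summation argument [16], used in the spirit of Thomason's parity theorem for Hamiltonian decompositions [15]. The lemma can also be deduced from the determinant identities of Oki and Schwarcz [13, Theorem 1.11].

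**Lemma 1.** *Let $T,T'$ be spanning trees with $|T-T'|=r\ge1$. Any system of at most $r-1$ homogeneous linear equations over $GF(2)$, in variables $x_e$ for $e\in T\triangle T'$, is satisfied by the incidence vector of a nonempty two-sided exchange.*

*Proof:* Contract $T\cap T'$ and delete the edges outside $T\cup T'$. The resulting graph has $r+1$ nodes and $2r$ edges. Let $M$ be its incidence matrix over $GF(2)$ with one row removed.

Put $y_e=1+x_e$ for $e\in T-T'$ and $y_e=x_e$ for $e\in T'-T$, and define
$$p(x)=\det\begin{pmatrix}M\,\mathrm{diag}(y)\\ M\end{pmatrix}.$$
Only $r$ rows contain variables, so $p$ has degree at most $r$.

Let $x$ be the incidence vector of $X$. Adding the upper rows to the lower rows replaces the lower block by $M\,\mathrm{diag}(1+y)$. After a permutation of columns the matrix is block diagonal. One block consists of the columns of $M$ in $T\triangle X$, and the other of those in $T'\triangle X$. Hence $p(x)\ne0$ exactly when $X$ is two-sided. In particular $p(0)\neq0$.

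The solutions of the system form a space of dimension $d\ge r+1$. Parametrize it linearly by $z\in GF(2)^d$. Every monomial of $p(x(z))$ omits some variable $z_i$, so its sum over all $z$ is zero. The values of $p$ on the solution space therefore sum to zero, and $p(x)\ne0$ for some solution $x\ne0$. ∎

Neutrality is a condition over the integers, so we enforce it by pairing deleted edges with added ones. The key is that the pairings at any one node can be omitted, and that many of the remaining pairings can be made to coincide.

**Lemma 2.** *Let $T\ne T'$ be spanning trees with order vectors $b,b'$, and let $D=D(b,b')$. Put $\varepsilon=1$ if $D=0$, and $\varepsilon=0$ otherwise. Suppose that no nonempty proper subset of $T\triangle T'$ is a neutral two-sided exchange. Then each of $T-T'$ and $T'-T$ has at most $\rho+D+\varepsilon$ edges at each node of $S$, and*
$$|T-T'|\le k(\rho+D+\varepsilon)+\varepsilon .$$

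*Proof:* Put $A=T-T'$, $A'=T'-T$ and $r=|A|$. Let $F,F'$ be the sets of inner edges of $A,A'$, with sizes $f,f'$. Let $Z,Z'$ be their sets of free edges. For $s\in S$, let $L_s$ and $L'_s$ be the sets of edges of $A$ and $A'$ at $s$. Introduce an extra index $0$, with
$$L_0=Z\cup F',\qquad L'_0=Z'\cup F .$$

An inner edge of $A$ lies in two unprimed sets and one primed set. Any other edge of $A$ lies in one unprimed set and no primed set. The symmetric statements hold for $A'$. Thus, for every $X\subseteq A\cup A'$,
$$\sum_{s=0}^k\big(|X\cap L_s|-|X\cap L'_s|\big)=|X\cap A|-|X\cap A'|.\tag{2}$$
The same count gives $\sum_{s=0}^k|L_s|=r+f+f'$.

The differences $|L'_s|-|L_s|$ equal $b'_s-b_s$ for $s\in S$, and by (2) they sum to zero over $0\le s\le k$. Their positive parts therefore sum to $D$. Writing $h_s=\max(|L_s|,|L'_s|)$, we get
$$\sum_{s=0}^k h_s=r+f+f'+D.\tag{3}$$

For each $s$, form as many disjoint pairs $(e,e')\in L_s\times L'_s$ as possible. Let $\mathcal E_s$ consist of the equation $x_e=x_{e'}$ for each pair, and the equation $x_e=0$ for each unpaired member of $L_s\cup L'_s$. There are $h_s$ equations in $\mathcal E_s$, and they imply the integer equality $|X\cap L_s|=|X\cap L'_s|$.

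*Claim: for every choice of pairs and every $c\in\{0,\dots,k\}$, the systems $\mathcal E_s$ with $s\ne c$ together contain at least $r-\varepsilon$ distinct equations.*

Suppose not. If $D=0$, append the equation $x_e=0$ for one edge $e\in A$. There are then at most $r-1$ equations, and Lemma 1 gives a nonempty two-sided exchange $X$ satisfying them. The right side of (2) vanishes, as do all terms on the left with $s\ne c$. Hence the term for $c$ vanishes too, and $X$ is neutral.

Moreover $X\ne A\cup A'$. For $D=0$ this follows from the appended equation, and for $D\ge1$ the set $A\cup A'$ is not neutral. This contradicts the hypothesis and proves the claim.

Now fix $c\in S$. Choose a root in each component of the subgraph induced by $S$, with $c$ among the roots. Exactly $\rho$ nodes of $S$ are not roots. Each component of the forest $(S,F)$ contains at most one root. Orient the component away from that root, or away from an arbitrary node if it contains none. The edges of $F$ then have distinct heads, none of which is a root. Do the same for $F'$.

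At least $f+f'-\rho$ nodes $s$ are now the head of both an edge $e\in F$ and an edge $e'\in F'$. For each such node we have $s\neq c$ and
$$e\in L_s\cap L'_0,\qquad e'\in L'_s\cap L_0 .$$
These pairs $\{e,e'\}$ are disjoint. We may therefore use each of them both in $\mathcal E_s$ and in $\mathcal E_0$, and complete the pairings arbitrarily. At least $f+f'-\rho$ equations then occur twice among the systems other than $\mathcal E_c$. By the claim and (3),
$$r-\varepsilon\le (r+f+f'+D)-h_c-(f+f'-\rho).$$
Thus $h_c\le\rho+D+\varepsilon$, which is the first assertion.

Finally, the claim with $c=0$ gives $r\le h_1+\dots+h_k+\varepsilon$, which yields the second. ∎

Call a neutral exchange *short* if it deletes at most $\rho+1$ edges at each node of $S$ and at most $k(\rho+1)+1$ edges in all.

**Theorem 1** (Primal Approach). *Let $T$ and $T'$ be feasible for $P(b)$. Then $T\triangle T'$ can be partitioned into short neutral exchanges, each relative to $T$. Consequently, $T$ is optimal if and only if it has no improving short neutral exchange.*

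*Proof:* We use induction on $|T\triangle T'|$, the case $T=T'$ being trivial. If the hypothesis of Lemma 2 holds, then $T\triangle T'$ is itself short. Otherwise some nonempty proper subset $X$ is neutral and two-sided. The feasible trees $T\triangle X$ and $T'\triangle X$ differ from $T$ in $X$ and in $(T\triangle T')-X$, respectively. By induction, both sets can be partitioned as required.

The weight changes of the parts sum to $w(T')-w(T)$. So if $T'$ is lighter than $T$, some part is improving. Conversely, an optimal tree has no improving neutral exchange. ∎

**Theorem 2** (Dual Approach). *Let $T$ be optimal for $P(b)$, let $P(b')$ be feasible, and let $D=D(b,b')\ge1$. Then $P(b')$ has an optimal tree $T'$ with $|T-T'|\le k(\rho+D)$, such that at most $\rho+D$ edges are deleted, and at most $\rho+D$ are added, at each node of $S$.*

*Proof:* Among the optimal trees for $P(b')$, choose $T'$ to minimize $|T-T'|$. Suppose $X$ is a nonempty neutral two-sided exchange. Optimality gives $w(T\triangle X)\ge w(T)$, so $w(T'\triangle X)\le w(T')$ by (1). Then $T'\triangle X$ is optimal for $P(b')$ and is closer to $T$, a contradiction. Lemma 2 therefore applies, with $\varepsilon=0$. ∎

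**Corollary** (Dual Approach, unit change). *Suppose one required order is raised or lowered by one, or one unit is moved between two constrained nodes. If the new problem is feasible, every old optimal tree is carried to a new optimal tree by an exchange deleting at most $k(\rho+1)\le k^2$ edges.*

To see how close these bounds are to the truth, we encode lists of vectors in graphs. Let $\chi_u$ be the unit vector of $u\in S$, and put $\chi_0=0$.

**Lemma 3.** *Order $S\cup\{0\}$ linearly with $0$ first. Let $g_1,\dots,g_r$ be vectors, each of one of the following kinds:*

1. *$\chi_v-\chi_u$, where $u\ne v$ are in $S\cup\{0\}$;*
2. *$\pm(\chi_u+\chi_v-\chi_\ell)$, where $u,v\in S$, and $v$ and $\ell$ are distinct and precede $u$. We call $u$ the owner of the vector.*

*Suppose no node owns two vectors. Then there is a simple graph with integer weights, containing distinct edges $e_1,e'_1,\dots,e_r,e'_r$, with the following properties.*

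- *Its parameter $\rho$ is the number of vectors of the second kind.*
- *Its unconstrained minimum spanning trees are exactly the trees $T_I$, $I\subseteq\{1,\dots,r\}$, obtained from one tree $T_\emptyset$ by replacing $e_i$ with $e'_i$ for $i\in I$.*
- *In $S$, the edge $e_i$ meets exactly the nodes where $g_i=-1$, and $e'_i$ exactly those where $g_i=1$.*

*Proof:* Take $0$ to be an unconstrained node, forming a block by itself. For each $u\in S$, form a block from $u$ and a new node $u^*$, joined by an edge of weight zero.

If $u$ owns $g_i$, attach its block by the two edges $u^*\ell$ and $uv$. These are $e_i,e'_i$ for the plus sign and $e'_i,e_i$ for the minus sign. If $u$ owns no vector, attach its block by the single edge $u^*0$. For each $g_i$ of the first kind, form a block from one new node $z$, attached by $e_i=zu$ and $e'_i=zv$.

Number the blocks $0,1,2,\dots$ in the given order, with the blocks of the nodes $z$ last. Give weight $j$ to the attaching edges of block $j$, all of which lead to earlier blocks. Kruskal's algorithm takes every edge $uu^*$, followed by exactly one attaching edge of each block, chosen arbitrarily. The inner edges are the edges $uv$. They form a forest, because each node is joined by them to at most one earlier node. ∎

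**Theorem 3** (Sharpness). *Let $k\ge1$ and $0\le\rho\le k-1$.*

*(a) Some instance with these parameters has a feasible tree with exactly one improving neutral exchange. This exchange deletes $\rho+1$ edges at each of $k-\rho$ constrained nodes, and $k(\rho+1)+1-\rho(\rho+1)/2$ edges in all.*

*(b) For each $D\ge1$, some instance with these parameters has an optimal tree $T$ for $P(b)$ and a unique optimal tree $T'$ for $P(b')$, where $D(b,b')=D$, such that $T-T'$ has $\rho+D$ edges at each of $k-\rho$ constrained nodes and $k(\rho+D)-\rho D-\rho(\rho-1)/2$ edges in all.*

*(c) If $k\ge2t^2+2t+2$ for an integer $t\geq1$, then some instance with $k$ constrained nodes has a feasible tree whose one improving neutral exchange deletes more than $3t^4$ edges.*

*Proof:* In Lemma 3, the order vector of $T_I$ exceeds that of $T_\emptyset$ by $\sum_{i\in I}g_i$. Let $T=T_\emptyset$, and let $T'$ be the tree with all replacements made.

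For (a) and (c) we give lists whose zero-sum sublists are exactly the empty list and the whole list. We then lower the weight of $e'_1$ by $1/2$. Since the weights were integers, $T'$ becomes the only tree that has the orders of $T$ and is lighter. For (b) we give a list with no nonempty zero-sum sublist. Then $T'$ is the only minimum spanning tree with its order vector, and hence is the unique optimum for that vector.

(a) Put $c_j=\chi_{j+1}-\chi_j$, reading $\chi_{k+1}$ as $\chi_0$. For $\rho=0$, use $c_0,\dots,c_k$.

For $\rho\ge1$, use the natural order and the vectors $\chi_{j+1}+\chi_j-\chi_{j-1}$ for $1\le j\le\rho$. For $1\le j\le k$, add $\mu_j$ copies of $c_j$, where
$$\mu_j=j-1\ \ (j<\rho),\qquad \mu_\rho=\rho,\qquad \mu_j=\rho+1\ \ (j>\rho).$$

Consider a sublist that uses the $j$th vector of the first group $x_j\in\{0,1\}$ times and uses $y_j$ copies of $c_j$. Put $x_j=0$ for $j>\rho$. Summing the first $j$ coordinates shows that the sublist has sum zero exactly when
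$$y_j=x_1+\sum_{i<j}x_i-x_{j+1}\qquad(1\le j\le k).$$
If $j<\rho$ and $x_1=\dots=x_j$, then $0\le jx_1-x_{j+1}\le j-1$, which forces $x_{j+1}=x_1$. Hence $x_1=\dots=x_\rho$, and then $y_j=\mu_jx_1$ for all $j$.

The list has $\rho+\sum_j\mu_j=k(\rho+1)+1-\rho(\rho+1)/2$ members. Exactly $\rho+1$ of them are negative at each node $j>\rho$.

(b) For $\rho=0$, use $D$ copies each of $c_1,\dots,c_k$. For $\rho\ge1$, modify the list in (a) by taking $\mu_\rho=\rho-1$ and $\mu_j=\rho+D$ for $j>\rho$.

A zero-sum sublist still has $x_1=\dots=x_\rho$. The common value $1$ would require $y_\rho=\rho>\mu_\rho$, so the sublist is empty. The whole list sums to $\chi_\rho-D\chi_{\rho+1}$, which gives distance $D$. Its length exceeds that in (a) by $(k-\rho)(D-1)-1$, which gives the stated total.

(c) Put $a=t^2$ and name $2t+2a+2$ of the constrained nodes
$$p_1,\dots,p_t,\quad q_1,\dots,q_t,\quad v_1,\dots,v_{2a+2}.$$
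Let $q_0=p_{t+1}=0$, and split $\{v_{a+2},\dots,v_{2a+1}\}$ into sets $V_1,\dots,V_t$ of size $t$. Begin the linear order with $0,p_1,\dots,p_t,v_1,v_{2a+2},q_1,\dots,q_t$. Use four groups of vectors:

1. $\chi_{q_i}+\chi_{p_1}-\chi_{q_{i-1}}$ for $1\le i\le t$, together with $-\chi_{q_t}$;
2. $-(\chi_u+\chi_{p_i}-\chi_{p_{i+1}})$ for $1\le i\le t$ and $u\in V_i$;
3. $\chi_{v_j}+\chi_{v_1}-\chi_{v_{2a+2}}$ for $2\le j\le a+1$;
4. $2a-|j-a-1|$ copies of $\chi_{v_{j+1}}-\chi_{v_j}$ for $1\le j\le2a+1$.

In a zero-sum sublist, the coordinates $q_i$ force all members of group 1 to be used the same number $x\in\{0,1\}$ of times. The coordinates $p_1,\dots,p_t$, taken in turn, force each member of group 2 to be used $x$ times. The sum of all coordinates $v_j$ does the same for group 3.

The sum of the coordinates $v_1,\dots,v_j$ then requires exactly $(2a-|j-a-1|)x$ copies of the $j$th vector of group 4. These choices do give sum zero, so the zero-sum sublists are the empty one and the whole. Group 4 alone has $3a^2+a>3t^4$ members. ∎

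Taking $t$ as large as possible in (c) gives the lower bound $\frac34k^2-O(k^{3/2})$.

## 3. Pricing Procedures

Enumerating all short exchanges would be slow. Instead we use Lemma 1 to identify many edges of an optimal tree at once, by solving problems with a single constrained node. Additions, subtractions and comparisons of weights count as single operations.

**Theorem 4.** *Problem $P(b)$ can be solved, or shown infeasible, deterministically with one minimum spanning forest computation in $G-S$ and $O(m+k^6n)+2^{O(\rho)}k^{O(1)}$ further operations.*

When $S$ contains all nodes, $P(b)$ includes the Hamiltonian path problem with given ends. The Exponential Time Hypothesis [11] therefore excludes time $2^{o(\rho)}n^{O(1)}$.

**Preparation.** Give color $0$ to the free edges, and color $s$ to the non-inner edges at $s\in S$. Edges will keep their colors under contraction, and "inner" will always refer to the original inner edges. The constraint at $s$ says that the number of edges of color $s$ plus the number of inner edges at $s$ equals $b_s$.

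Discard the free edges outside one minimum spanning forest of $G-S$. This is harmless, since any such edge in a tree can be replaced by a forest edge of no greater weight. Keep only a lightest member of each class of parallel edges of one color, and of each class of parallel inner edges. If $N$ nodes lie outside $S$, then $O(k^2N+k^3)$ edges remain.

A feasible tree has at most $\tau_j$ edges of color $j$, where
$$\tau_s=b_s\ \ (s\in S),\qquad \tau_0=N+k-1+\rho-\sum_s b_s .$$
We report infeasibility if some $\tau_j$ is negative. Note that $N\le\sum_j\tau_j\le N+2k$.

Join each node outside $S$ to node $1$ by an *artificial* edge of each color, of weight greater than $2\sum_e|w(e)|$. Form $H$ by deleting the inner edges, identifying $S$ to a single node $\sigma$, and discarding loops. For computation we again keep only the lightest parallel edge of each color, which leaves $O(kN)$ edges.

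A spanning tree of $H$ is *priced* if it is a minimum spanning tree after some price $\lambda_j$ is added to the weight of every edge of color $j$, for $0\le j\le k$. The next lemma adapts the dominance property for colored bases in [7] to the presence of inner edges.

**Lemma 4.** *Let $B$ be a priced tree with at least $\tau_j$ edges of each color $j\ne i$. If $P(b)$ is feasible, some optimal tree contains all edges of $B$ of color $i$.*

*Proof:* Take an optimal tree $T$ with inner edge set $F$. In the graph with the artificial edges, contract $F$ and delete the other inner edges, obtaining $G_F$. Consider the lightest spanning trees $Y$ of $G_F$ having the color counts of $T-F$. None uses an artificial edge, and each gives an optimal tree $Y\cup F$.

Run Kruskal's algorithm in $H$ and in $G_F$ with the priced weights and the same edge order, breaking ties in favor of $B$. In $H$ it returns $B$. An edge whose ends are not connected by earlier edges in $H$ has the same property in $G_F$. So in $G_F$ it returns a tree $B^+\supseteq B$. Being minimum for the priced weights, $B^+$ is lightest for $w$ among trees with its own color counts.

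Choose $Y$ to minimize $r=|B^+-Y|$, and suppose that $B^+-Y$ contains an edge of color $i$. For each $j\ne i$, the set $B^+-Y$ has at least as many edges of color $j$ as $Y-B^+$. Pair each of the latter with a distinct one of the former. Equate the variables in each pair, and set the unpaired variables of color $j$ to zero.

This gives at most $r-1$ equations. Lemma 1 yields a nonempty two-sided exchange $X$ that preserves the count of every color $j\ne i$, and hence also that of color $i$. By (1), $Y\triangle X$ is again lightest. It is closer to $B^+$, a contradiction. ∎

**Lemma 5.** *Let $u_0,\dots,u_k$ be nonnegative integers with sum $N$, and let $2k\le\delta\le N$. A priced tree whose color counts satisfy $|q_j-u_j|\le\delta$ for all $j$ can be found in $O(k^4N\log(2N/\delta))$ operations.*

*Proof:* Start with a minimum spanning tree $B$ of $H$ and zero prices, and repeat the following steps.

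1. Put $d_j=q_j-u_j$ and $R=\max d_j-\min d_j$. Stop if $R\le\delta$.
2. Find a gap $\gamma\ge R/k>2$ between consecutive values in the sorted list of the $d_j$. Let $U$ be the set of colors below the gap, and put $\eta=\lfloor\gamma/2\rfloor$.
3. Pass to a new priced tree by adding $\eta$ edges with colors in $U$ and deleting $\eta$ edges with colors outside $U$.

Since $\sum_j d_j=0$, the stopping condition gives the required accuracy.

We show that step 3 can be done in $O(kN)$ operations. First,
$$(k+1)\sum_{j\notin U}d_j=\sum_{i\in U,\,j\notin U}(d_j-d_i)\ge k\gamma,$$
so $B$ has at least $\eta$ edges with colors outside $U$.

For $0\le K\le N$, let $\varphi(K)$ be the least priced weight of a tree with $K$ edges of colors in $U$. The artificial edges make it finite. Either $U$ or its complement omits color $0$, and all edges of that color class meet $\sigma$. Split $\sigma$ into two nodes, one receiving exactly these edges, and join the two by an edge forced by a sufficiently negative weight. Computing $\varphi(K)$ is now a problem with one constrained node.

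By Theorem 2 for one node, any optimum for $K$ becomes an optimum for $K+1$ by one swap. Thus there are optima for $K-1$ and $K+1$ that differ by two swaps. Lemma 1, with a single equation $x_e=0$, turns them into two trees with count $K$. By (1), $\varphi$ is convex.

The tree $B$ attains $\varphi(K_0)$ for its own count $K_0$. Applying $\eta$ swaps shows that some optimum for $K_1=K_0+\eta$ has the form required in step 3. We find one by forcing the edges of $B$ with colors in $U$, deleting the edges outside $B$ with colors outside $U$, and solving the one-node problem. A second call gives $\varphi(K_1-1)$. By convexity, lowering the prices in $U$ by $\varphi(K_1)-\varphi(K_1-1)$ makes the new tree priced.

Gabow and Tarjan [8] solve the one-node problem in linear time beyond one minimum spanning tree computation. Our graph is a forest plus two nodes, so every simple minor of it has at most three edges per node. Borůvka's contraction method therefore computes its minimum spanning trees in linear time. This gives the bound for step 3.

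It remains to count the steps. Put $\Phi=\sum_j d_j^2$. The counts in $U$ only rise and the others only fall, by $\eta$ in total on each side. Hence $\Phi$ falls by at least $2\eta\gamma-2\eta^2\ge\gamma^2/3$. Also
$$\Phi\le(k+1)R^2\le(k+1)k^2\gamma^2 .$$
Initially $\Phi\le4N^2$, and $\Phi>\delta^2/2$ as long as we do not stop. So there are $O(k^3\log(2N/\delta))$ steps. ∎

**Contraction Rule.** While $N\ge16k^2(k+1)$, do the following.

1. Choose $i$ with $\tau_i$ largest, and put $\delta=\lfloor N/(8k(k+1))\rfloor\ge2k$.
2. Apply Lemma 5 with $u_j=\tau_j+\delta$ for $j\ne i$ and $u_i=N-\sum_{j\ne i}u_j$, obtaining $B$.
3. If an edge of $B$ of color $i$ is artificial, report infeasibility. Otherwise contract all edges of $B$ of color $i$, reducing $b_i$ by their number if $i\ne0$.
4. Remove artificial edges, loops and superfluous parallel edges, and rebuild $\tau$ and $H$.

*Proof of Theorem 4:* In step 2 we have
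$$u_i\ge\tau_i-2k-k\delta\ge \frac N{k+1}-(k+1)\delta\ge0,$$
so Lemma 5 applies. The resulting tree satisfies the hypothesis of Lemma 4. Every feasible tree of the contracted problem lifts to a feasible tree, so Lemma 4 justifies step 3. No two nodes of $S$ are merged, because $B$ is a tree of $H$. The edges with both ends outside $S$ still form a forest of color $0$.

Each round contracts at least $N/(k+1)-(k+2)\delta\ge N/(2k+2)$ edges. The values of $N$ over all rounds therefore sum to $O(kn)$. A round costs $O(k^4N\log 2k)$, so the total is $O(k^6n)$. We are left with $O(k^3)$ nodes and $k^{O(1)}$ edges.

For the remaining problem we use the known method of weighted representative families [1, 5]. For an edge set $F$, let $\omega(F)$ be the exterior product, over $GF(2)$, of the incidence vectors of its edges. It is nonzero exactly when $F$ is a forest. For inner forests these products lie in a space of dimension $2^\rho$. Inner edges meet at most $2\rho$ nodes, so inner forests have at most $\binom{4\rho}{2\rho}\le16^\rho$ different order vectors.

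Start with the family $\{\emptyset\}$ and process the inner edges one at a time. On processing $e$, add all forests $F\cup\{e\}$ with $F$ in the family. Then, for each order vector, scan its forests by nondecreasing weight, and discard any whose product is a sum of products already retained. At most $32^\rho$ forests survive each stage.

By induction, the product $\omega(F)$ of any forest of processed edges is a sum of products $\omega(F^*)$ of retained forests with the same order vector and no greater weight. For $e\in F$, the induction step multiplies the relation for $F-\{e\}$ by $\omega(\{e\})$.

Let $F\cup Y$ be an optimal tree with inner part $F$. Since $\omega(F)\wedge\omega(Y)\ne0$, one of these forests $F^*$ has $\omega(F^*)\wedge\omega(Y)\ne0$. Then $F^*\cup Y$ is also feasible and optimal.

For each retained $F^*$, a best completion is a minimum weight common base of a graphic matroid and the partition matroid of the remaining color requirements. It can be found in strongly polynomial time [6]. This last phase takes $2^{O(\rho)}k^{O(1)}$ operations. ∎

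## 4. One-Trees and Matroid Extensions

The proof of Lemma 1 needs only a representing matrix over a field of characteristic two, with the variables ranging over the subfield $GF(2)$. It therefore holds for the bases of every matroid representable over such a field.

The one-trees of Held and Karp [10] consist of two edges at a special node and a spanning tree on the other nodes. They are the bases of the direct sum of a graphic matroid and a uniform matroid of rank two, which is representable over a large field of characteristic two. If $S$ excludes the special node, the inner edges of a one-tree form a forest. Theorems 1 and 2 then hold for one-trees with the same proofs.

More generally, take a matroid representable in characteristic two, and prescribe $|B\cap E_s|=b_s$ for arbitrary sets $E_1,\dots,E_k$. Give an element lying in $j$ of these sets the *excess* $(j-1)^+$, and let $\nu$ be the largest total excess of a base. Then Theorems 1 and 2 hold with $2\nu$ in place of $\rho$, reading "at $s$" as "in $E_s$."

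To see this, treat $L_0$ and $L'_0$ in Lemma 2 as multisets, in which an element of positive excess is listed as an inner edge was, with multiplicity equal to its excess. Equations (2) and (3) hold with $f,f'\le\nu$ denoting the total excesses of $A$ and $A'$. The claim then gives $h_c\le2\nu+D+\varepsilon$ without any coinciding pairs.

Two questions remain open here. We do not know whether Lemma 1 holds for all matroids. We also have not determined where, between $3/4$ and $1$, the leading constant of the quadratic bound for spanning trees lies.
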